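# Limits to Testing Exchangeable Bayesian Updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent reports beliefs about $k$ states after sequences of signals that take $m$ values. Shmaya and Yariv (2008) showed that Bayesian behavior can be checked one step at a time, and gave a test of conditional exchangeability for $k=m=2$. We study how far that test extends. With two states, the smallest questionnaire that refutes exchangeability for almost every order-invariant rule has exactly $\binom{2m}{m}$ questions. We find the exact number for every finite $k$. Even gross violations can require exponentially many questions. With two states, a rule can be at distance nearly $1/2$ from the predictions of every exchangeable theory without null sequences, and yet agree exactly with such a theory on each questionnaire smaller than a constant times $2^{m/5}$. Among rules whose one-step predictions are in general position, questionnaires of bounded size suffice to verify exchangeability if and only if $m\le k$. When $m>k$, such a rule can be explained on every finite questionnaire by an exchangeable theory without null sequences, although no single such theory explains it.

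**JEL classification:** C11, D80, D83.

**Keywords:** Bayesian Updating, Exchangeability, Testable Implications.

## 1. Introduction

### 1.1 Overview

Models of learning usually assume both that agents apply Bayes' rule and that they regard their observations as exchangeable. Shmaya and Yariv (2008) asked what these assumptions imply for an observer who sees only the agent's predictions about the state. For the first assumption their answer is local: each prediction should be an average of those that can follow it. For the second they treated two states and two informative signals, and found that the agent must do more than ignore the order of signals. Her predictions must also satisfy certain identities, the simplest of which ties together six of them. This paper asks what becomes of that test beyond the binary case.

Suppose an agent watches a die being rolled and reports the probability that its owner is a cheat. We may show her any sequences of rolls we like. Her answers ignore the order of the rolls, but may otherwise be arbitrary. Each instance of the averaging condition involves seven questions. How many are involved in the analogue of the six-prediction identity? The answer is 924. No nontrivial polynomial identity ties together fewer predictions of an exchangeable Bayesian, however the sequences are chosen, and none involves only sequences of five rolls or fewer.

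Our main result, Theorem 1, gives this number for $k$ states and $m$ signals. With two states it is $\binom{2m}{m}$, which equals 6 for two signals and 184,756 for ten. One explicit questionnaire of this size refutes almost every order-invariant rule. On the other hand, for every sufficiently long finite horizon, an open set of rules that are not exchangeable Bayesian passes all smaller questionnaires.

One might hope that only slight departures from exchangeability are hard to detect. Theorem 2 shows otherwise. With two states and $m\ge10$, we construct a rule that passes all questionnaires up to a size exponential in $m$. Yet every exchangeable theory without null sequences sometimes gives probability at most one half to a state of which the agent is almost certain.

We then turn from typical rules to all rules whose one-step predictions are in general position. This extends the assumption that signals are informative. Theorem 3 shows that questionnaires of size $3m$ suffice when $m\le k$, and that no bounded size suffices when $m>k$. In the latter case, Theorem 4 shows that if the agent's theory is required to have no null sequences, a violation may never be detected. Both difficulties appear as soon as a third signal is added to the binary model.

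### 1.2 Related Literature

The closest work is Section 7 of Shmaya and Yariv (2008). Later papers took their framework in other directions. Shmaya and Yariv (2016) study the subject's conjectures about the experimental design. Bajgiran and Owhadi (2021) show that, under a richness assumption, averaging characterizes Bayesian predictions based on arbitrary events. We know of no earlier lower bounds for testing exchangeability from predictions about the state.

A related literature observes forecasts of the *next signal*. Fortini, Ladelli, and Regazzini (2000) characterize the forecasts of exchangeable processes by order invariance and a two-step symmetry. Fudenberg and Lanzani (2026) characterize finite-horizon forecasts through complete positivity and moment conditions. In that setting the probabilities of signal sequences can be read off the data. Here they are unknown, which is the source of our lower bounds. The positive half of Theorem 3 covers a case in which they can be recovered. It is a routine extension of the two-step condition and of Shmaya and Yariv's corollary.

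The question of whether a theory has a test of bounded size goes back to Scott and Suppes (1958). Theorem 3 resembles the situation in demand theory, where cycles of length two suffice with two goods (Rose, 1958), but arbitrarily long cycles are needed with more (Shafer, 1977).

We borrow several tools. The dimension counts behind Theorem 1 are versions of those in the rigidity theory of Develin, Martin, and Reiner (2007, Theorem 4.3). We combine them with Green's (1989) hyperplane restriction theorem, which lets us optimize over all questionnaires. Theorem 2 uses long chordless cycles in the cube (Abbott and Katchalski, 1988) and the parity device familiar from secret sharing. Theorem 3 uses a shift-invariance argument in the manner of Borwein and Erdélyi (2006).

### 1.3 Structure of the Paper

Section 2 sets up the model and Section 3 proves the main result. Section 4 treats gross violations, Section 5 tests of bounded size, and Section 6 detection in finite time. Section 7 concludes. The remaining proofs are in the Appendix.

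## 2. The Model

Let $K=\{1,\dots,k\}$ be the set of states and $S=\{1,\dots,m\}$ the set of signals, with $k,m\ge2$. An *updating rule* is a map $\sigma:S^*\to\Delta(K)$, where $S^*$ is the set of finite signal sequences. The *sample* of a sequence is the vector $n\in\mathbb N^S$ that counts the occurrences of each signal. Its size is $|n|=\sum_s n_s$. We write $e_s$ for the sample consisting of the single signal $s$, and $p^n=\prod_s p_s^{n_s}$. A rule is *order-invariant* if its prediction depends only on the sample, in which case we write $\sigma[n]$.

An *exchangeable theory*, or simply a *theory*, is a probability measure on $K\times S^\infty$ that is invariant under finite permutations of the signal coordinates. Let $H_j(n)$ be the probability that the state is $j$ and the signals begin with a given sequence whose sample is $n$. By de Finetti's theorem, theories correspond to lists of measures $\pi_1,\dots,\pi_k$ on $\Delta(S)$, of total mass one, through

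$$H_j(n)=\int p^n\,d\pi_j(p).\tag{1}$$

Put $H(n)=(H_j(n))_{j\in K}$ and $h(n)=\sum_jH_j(n)$. Then

$$H(n)=\sum_{s\in S}H(n+e_s).\tag{2}$$

The theory *explains* $\sigma$ at a sequence $\alpha$ with sample $n$ if $H(n)=h(n)\sigma[\alpha]$. It is *plausible* if it has no null sequences, that is, if $h(n)>0$ for all $n$. Rescaling affects neither property, so we often leave theories unnormalized. A rule is *exchangeable Bayesian* if some theory explains it at every sequence.

**Definition (Questionnaires)** *A questionnaire is a finite subset of $S^*$, whose elements are called questions. A rule passes it if some plausible theory explains the rule at all of its questions. A rule fails it if no theory, plausible or not, does so.*

For order-invariant rules we identify questions with their samples. Our examples pass *every* small questionnaire, so choosing questions adaptively would not help the observer.

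## 3. Main Result

Write each sample as a nondecreasing word. List the samples by size, and alphabetically within each size:

$$\varnothing;\quad 1,2,\dots,m;\quad 11,12,\dots,1m,22,\dots,mm;\quad 111,\dots$$

Let $I_N$ be the set of the first $N$ samples, and let $L(N)$ be the number of these that contain the last signal, $m$. Define

$$Q=\min\{N\ge1: kL(N)\ge N\},\qquad d=\left\lceil \frac{m}{k-1}\right\rceil .$$

Thus we go down the list until the last signal has appeared in a fraction $1/k$ of the samples.

**Lemma 1 (The Critical Size)** *We have $\binom{m+d-1}{m}<Q\le\binom{m+d}{m}$, and the upper bound is attained if $k-1$ divides $m$. In particular, $Q=\binom{2m}{m}$ when $k=2$.*

Let $D_T$ be the set of the $\binom{m+T}{m}$ samples of size at most $T$. The order-invariant rules with horizon $T$ form the polytope $\Delta(K)^{D_T}$, which we equip with its relative topology and Lebesgue measure.

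**Theorem 1** *Let $T\ge d$.*

1. *Almost every order-invariant rule with horizon $T$ fails the questionnaire $I_Q$.*
2. *There is a nonempty open set of order-invariant rules with horizon $T$ that fail $I_Q$ but pass every questionnaire in $D_T$ with fewer than $Q$ questions.*

To see where the number comes from, take $k=2$ and substitute $H(n)=h(n)\sigma[n]$ in (2). This gives $2|D_{T-1}|$ homogeneous equations in the $|D_T|$ unknowns $h(n)$, and the equations catch up with the unknowns exactly at $T=m$. The difficulty is to show that the equations are not redundant, and that no other choice of questions, including very long ones, does better.

For a finite set $X$ of samples, let $\operatorname{rk}(X)$ be the dimension of the span of the functions $p\mapsto p^n$, $n\in X$, on $\Delta(S)$. By (1), a theory has $k\operatorname{rk}(X)$ parameters with which to fit the answers to $X$, one of which is an irrelevant scale. The next lemma says that initial segments of our list leave it the fewest.

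**Lemma 2 (Optimal Questionnaires)** *If $|X|=N$, then $\operatorname{rk}(X)\ge\operatorname{rk}(I_N)=N-L(N)$.*

We also need to know that a surplus of parameters leaves the answers unrestricted. Let $V$ be the space of polynomial functions of degree at most $T$ on $\Delta(S)$, and let $G=V^K$. For $g\in G$, define $H$ by (1), using the signed measures $d\pi_j=g_j(p)\,dp$. Wherever the denominators are nonzero, let

$$\Phi_X(g)=\big(H(n)/h(n)\big)_{n\in X}\in\mathcal A^X,\qquad \mathcal A=\Big\{z\in\mathbb R^K:\sum_jz(j)=1\Big\}.$$

**Lemma 3 (Free Answers)** *Let $X\subseteq D_T$ be nonempty, and suppose that*

$$k\operatorname{rk}(Y)\ge(k-1)|Y|+1\tag{3}$$

*for every nonempty $Y\subseteq X$. Then the derivative of $\Phi_X$ is surjective at almost every $g\in G$.*

The three lemmas are proved in the Appendix.

**Proof of Theorem 1.** By Lemma 1, $I_Q\subseteq D_T$. By Lemma 2 and the definition of $Q$, inequality (3) holds whenever $0<|Y|<Q$, while

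$$k\operatorname{rk}(I_Q)\le(k-1)Q.\tag{4}$$

Suppose a theory explains $\sigma$ on $I_Q$, and let $F=\{n\in I_Q:h(n)=0\}$. The empty sample is not in $F$, so $|F|<Q$ and $k\operatorname{rk}(F)\ge(k-1)|F|$. Each $H_j$ defines a linear functional on the span of $\{p^n:n\in I_Q\}$ that vanishes on the span of $\{p^n:n\in F\}$. By (4), the $k$-tuples of such functionals form a space of dimension

$$k\big(\operatorname{rk}(I_Q)-\operatorname{rk}(F)\big)\le(k-1)|I_Q\setminus F|.$$

The normalization $h(0)=1$ removes one more dimension. The answers on $I_Q\setminus F$ are smooth functions of the remaining parameters, so they lie in a null subset of $\Delta(K)^{I_Q\setminus F}$. There are finitely many sets $F$, and part 1 follows.

The normalized lists $(\pi_j)$ form a weakly compact set. Hence the rules that can be explained on $I_Q$ form a closed set, and the rules that fail $I_Q$ form an open set of full measure.

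The elements of $G$ whose components are strictly positive form a nonempty open set, and each defines a plausible theory. By Lemma 3, this set contains a point $g^*$ at which $\Phi_X$ has a surjective derivative for each of the finitely many $X\subseteq D_T$ with $0<|X|<Q$. Let $\sigma^*$ be the rule generated by $g^*$. By the implicit function theorem, for each such $X$, all answers close enough to $\sigma^*|_X$ are generated by plausible theories. So every rule in some open neighborhood of $\sigma^*$ passes all these questionnaires. Intersecting this neighborhood with the set of rules that fail $I_Q$ proves part 2. ∎

**Identities and Inequalities.** The proof shows that, on any set of fewer than $Q$ samples, the answers of exchangeable Bayesians contain an open set. They therefore satisfy no nontrivial polynomial identity. Smaller questionnaires can still expose particular rules, through inequalities such as the averaging condition.

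**Short Experiments.** By Lemma 1, $|D_{d-1}|<Q$. With two states, then, exchangeability implies no polynomial identity beyond order invariance until the agent is shown as many signals as there are signal values. The two periods in Shmaya and Yariv's identity are the case $m=2$.

## 4. Gross Violations

The rules in Theorem 1 were obtained by perturbing an exchangeable Bayesian rule. We now consider the opposite extreme. With two states, every rule is within uniform distance $1/2$ of the rule that always reports even odds, which a plausible theory explains. The rules in the next theorem are essentially as far from plausible theories as this allows.

**Theorem 2 (Gross Violations)** *There is a constant $\kappa>0$ with the following property. For $k=2$, every $m\ge10$ and every $\varepsilon>0$, there is an order-invariant rule on $S^*$ such that:*

1. *The rule passes every questionnaire with fewer than $\kappa\,2^{m/5}$ questions.*
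2. *For every plausible theory, there is a sequence of length at most $m/5+1$ after which the rule gives some state probability above $1-\varepsilon$, while the theory gives it probability at most $1/2$.*

The construction, given in the Appendix, arranges exponentially many samples in a cycle. The agent's answers near each sample reveal that she puts more weight on it than on its predecessor. This cannot hold all the way around the cycle. A small questionnaire, however, misses some link, and a theory can break the cycle there.

## 5. Tests of Bounded Size

Theorem 1 allows a null set of rules to escape the test. Shmaya and Yariv's binary characterization instead covers all rules for which the two possible next signals lead to different predictions. The corresponding assumption in general is the following.

**Definition (Regularity)** *A rule is regular if, after every sequence, any $\min\{k,m\}$ of the $m$ predictions that can follow one more signal are linearly independent.*

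With two states, this says that different signals lead to different predictions.

**Theorem 3 (Bounded Tests)**

1. *Let $m\le k$. A regular rule that passes every questionnaire with at most $3m$ questions is explained by a plausible theory.*
2. *Let $m>k$. For every $N\ge1$ there is a regular, order-invariant rule that passes every questionnaire with at most $N$ questions but is not exchangeable Bayesian.*

The rules in part 2 behave as if signals were conditionally i.i.d., except after unbroken runs of signal 1. Along these runs they encode a moment problem. We describe them here because the next section uses them too.

Let $m>k$, fix $\theta\ge0$, and define vectors $v_s\in\mathbb R^K$ by

$$v_s(j)=\frac{j^s}{Z_j},\qquad Z_j=\theta j+j^2+\dots+j^m .$$

Any $k$ of these vectors are linearly independent, since by Descartes' rule a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots. As $m-1\ge k$, we can write $v_1=\sum_{s\ge2}w_sv_s$. Let $B=1/\max_s|w_s|$ and $J=(\theta,\theta+B)$. For $x\in J$, put

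$$q_1(x)=x,\qquad q_s(x)=1-(x-\theta)w_s\quad(s\ge2).$$

These numbers are positive, and $\sum_sq_s(x)v_s=\mathbf 1$, the vector of ones.

Products of vectors are taken coordinatewise, and $v^n=\prod_sv_s^{n_s}$. Given positive numbers $c=(c_t)_{t\ge1}$, define

$$\sigma_c[n]\ \propto\ \begin{cases}\mathbf 1+c_tv_1^t&\text{if } n=te_1,\ t\ge1,\\ v^n&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 4 (Encoding Moments)**

1. *Let $\nu$ be a nonzero finite measure on $J$. Some plausible theory explains $\sigma_c$ everywhere, except possibly at the samples $te_1$, $t\ge1$, for which $c_t\ne\int x^td\nu$.*
2. *Suppose a theory explains $\sigma_c$ everywhere and $h(e_1)>0$. Then some finite, compactly supported measure $\nu$ on $[0,\infty)$ satisfies $c_t=\int x^td\nu$ for all $t\ge1$.*
3. *The rule $\sigma_{\gamma c}$ is regular for all but countably many $\gamma>0$.*

Part 2 of the theorem follows by choosing $c$ so that any $N$ of its terms are moments of a measure on $J$, while the whole sequence is not a moment sequence. The lemma and the theorem are proved in the Appendix.

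## 6. Detection in Finite Time

Shmaya and Yariv observe that a non-Bayesian agent is exposed after finitely many questions. Their relative-interior condition shows that this remains true when null sequences are ruled out. By compactness, it also remains true when exchangeability is required and null sequences are allowed. It can fail when the two requirements are combined.

**Theorem 4 (Undetectable Violations)** *There is a regular rule that passes every questionnaire, but that no plausible theory explains, if and only if $m>k$.*

**Proof.** If $m\le k$, Theorem 3 excludes such a rule. If $m>k$, take $\theta=0$ and

$$c_t=\gamma\int_0^Bx^{t-1}dx=\frac{\gamma B^t}{t},$$

with $\gamma>0$ chosen so that $\sigma_c$ is regular.

For any $T$, Gauss–Legendre quadrature gives finitely many points $x_i\in(0,B)$ and positive weights $\omega_i$ that integrate all polynomials of degree less than $T$ exactly over $[0,B]$. The measure $\nu=\gamma\sum_i(\omega_i/x_i)\delta_{x_i}$ then has moments $c_1,\dots,c_T$. By Lemma 4, $\sigma_c$ passes every questionnaire.

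Suppose a plausible theory explained $\sigma_c$. Lemma 4 would give a finite, compactly supported $\nu$ with moments $c_t$ for all $t\ge1$. The measure $x\,d\nu(x)$ would have the same moments as the measure $\gamma\,dx$ on $[0,B]$. By the Weierstrass theorem the two would coincide. But then $\nu$ has mass at least $\gamma\int_0^Bdx/x=\infty$, a contradiction. ∎

**Example.** With two states, three signals and $\gamma=1$, the rule is as follows. The agent starts from even odds. Signals 1, 2 and 3 multiply the odds of state 2 by $1/3$, $2/3$ and $4/3$, respectively. The only exception is that, if all $t\ge1$ signals so far have been 1, she reports the odds

$$\frac{t+9^{-t}}{t+3^{-t}}.$$

No finite experiment distinguishes her from an exchangeable Bayesian who considers every sequence possible. Yet every exchangeable theory that explains all her answers holds that signal 1 never occurs.

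## 7. Conclusions

The simplicity of the binary test of exchangeability depends on there being no more signals than states. With two states and $m$ signals, the first identity ties together exactly $\binom{2m}{m}$ predictions, and even nearly maximal violations can require exponentially many questions. With more signals than states, no bounded test covers all regular rules, and the requirement of a plausible theory may be violated without any finite evidence.

We have not tried to optimize the exponent in Theorem 2. We also leave open whether, with a fixed number of signals, violations of a fixed size can require arbitrarily many questions.

## Appendix

**Proof of Lemma 1.**

Pad each word in $D_T$ on the left with zeros, to length $T$. Our list of $D_T$ becomes the alphabetical list $W(T,m)$ of nondecreasing words of length $T$ in the letters $0,\dots,m$. The fraction of its words that contain the last letter is $f(T,m)=T/(m+T)$.

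We claim that for $T,m\ge1$, every proper nonempty initial segment has a strictly smaller fraction. We use induction on $T+m$, noting that lists with $T=0$ or $m=0$ consist of a single word.

The list $W(T,m)$ consists of the words that begin with 0, which form a copy of $W(T-1,m)$, followed by a copy of $W(T,m-1)$. Moreover,

$$f(T-1,m)<f(T,m)<f(T,m-1).$$

This proves the claim for segments within the first part. Now let the first part have $A$ words, and consider a segment that includes $y$ words of the second part. The number of its words containing the last letter, minus $f(T,m)(A+y)$, is at most

$$A\,[f(T-1,m)-f(T,m)]+y\,[f(T,m-1)-f(T,m)].$$

This expression is strictly increasing in $y$ and vanishes for the full list. The claim follows.

Finally, $f(d-1,m)<1/k\le f(d,m)$, so $|D_{d-1}|<Q\le|D_d|$. If $k-1$ divides $m$, then $f(d,m)=1/k$, and the claim gives $Q=|D_d|$. ∎

**Proof of Lemma 2.**

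The monomials with $n_m=0$ are linearly independent on $\Delta(S)$. If $n_m>0$, then

$$p^n=p^{n-e_m}-\sum_{s<m}p^{n-e_m+e_s},$$

and all samples on the right precede $n$. Hence $\operatorname{rk}(I_N)=N-L(N)$.

For the inequality we use the following result. Binomial coefficients are zero when the upper entry is smaller than the lower one.

**Proposition (Green, 1989)** *Let $U$ be a subspace of codimension $c$ in the space of complex forms of degree $T\ge1$ in $x_0,\dots,x_m$. Write $c=\sum_{i=1}^T\binom{y_i}{i}$ with $y_T>\dots>y_1\ge0$. For every hyperplane in a nonempty Zariski open set, the restriction of $U$ has codimension at most $\sum_{i=1}^T\binom{y_i-1}{i}$ in the space of forms of degree $T$ on that hyperplane.*

Choose $T\ge1$ with $X\subseteq D_T$, and let $U$ be spanned by the monomials $x_0^{T-|n|}x^n$, $n\in X$. Take a hyperplane as in the proposition whose equation has no zero coefficient. Rescaling the variables preserves $U$, so we may assume that the hyperplane is $x_0=x_1+\dots+x_m$. The restriction of $U$ then has dimension $\operatorname{rk}(X)$.

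Let $j_1\cdots j_T$ be the $N$th word of $W(T,m)$. There are $c$ later words. Group them by the first position $l$ at which they differ from it. With $i=T-l+1$ and $y_i=m-j_l+i-1$, group $l$ has $\binom{y_i}{i}$ words, of which $\binom{y_i-1}{i}$ avoid the letter $m$. Also, $y_T>\dots>y_1\ge0$. So Green's bound equals the number of words after the $N$th that avoid $m$.

The space of forms of degree $T$ on the hyperplane has dimension equal to the total number of words that avoid $m$. Subtracting gives $\operatorname{rk}(X)\ge N-L(N)$. ∎

**Proof of Lemma 3.**

We use Rado's (1942) theorem: if, for every $l$, any $l$ members of a finite list of subspaces span a space of dimension at least $l$, then one can choose linearly independent vectors, one from each member.

For $n\in X$, let $F_n$ be the space of functionals $g\mapsto y\cdot H(n)$ on $G$, with $y\in\mathbb R^K$. Integration defines an inner product on $V$, so

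$$\dim\sum_{n\in Y}F_n=k\operatorname{rk}(Y).$$

Fix $n_0\in X$. List each $F_n$ exactly $k-1$ times, and add one more copy of $F_{n_0}$. By (3), Rado's theorem applies. It gives vectors $y_{n,i}$ for which the functionals $y_{n,i}\cdot H(n)$ are independent, where $i\le k-1$ for $n\ne n_0$ and $i\le k$ for $n=n_0$.

Independence survives small perturbations, so we may assume that $y_{n,1},\dots,y_{n,k-1},\mathbf 1$ is a basis of $\mathbb R^K$ for each $n$. Let $z_n\in\mathcal A$ be orthogonal to $y_{n,1},\dots,y_{n,k-1}$. The functionals

$$H_j(n)-z_n(j)h(n)\quad(n\in X,\ j<k),\qquad\text{and}\qquad h(n_0),\tag{6}$$

are equal in number to those just chosen and have the same span. So they are independent. Their minors are polynomials in $z$. Hence, for almost every $z\in\mathcal A^X$, the functionals (6) are independent for every choice of $n_0$.

For such $z$, none of the functionals $h(n_0)$ vanishes identically on the vector space

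$$\{g\in G:H(n)=h(n)z_n\text{ for all }n\in X\}.$$

A real vector space is not a finite union of proper subspaces, so this space contains a point at which they are all nonzero. At that point $\Phi_X(g)=z$.

Thus the image of $\Phi_X$ has full measure. By Sard's theorem, the derivative of $\Phi_X$ is surjective somewhere. Its minors are rational functions of $g$, so it is surjective almost everywhere. ∎

**Proof of Theorem 2.**

Label the states $+1$ and $-1$, and let $r=\lfloor m/5\rfloor$. By a theorem of Evdokimov (see Abbott and Katchalski, 1988), there is $\kappa_0>0$ such that every cube $\{0,1\}^r$ with $r\ge2$ contains a chordless cycle $z_1,\dots,z_M$ with $M\ge\kappa_02^r$. Chordless means that two of its vertices differ in exactly one coordinate only if they are consecutive. The cube is bipartite, so $M$ is even. Subscripts are read modulo $M$.

*Step 1: Signals and regions.* Divide $S$ into $r$ blocks of at least five signals. Block $u$ has four *marked* signals $(u,x,\xi)$, with $x\in\{0,1\}$ and $\xi=\pm1$. Its other signals are *blanks*. The signals $(u,z_i(u),\pm1)$ are *native* to $z_i$, and all others are *foreign* to it.

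Let $R_i$ be the set of samples that contain, relative to $z_i$, a native signal from every block and at most one distinct foreign signal. Repetitions are allowed.

Let $a_i$ be the sample with one copy of each signal $(u,z_i(u),+1)$. Let $t_i$ be the signal in $a_{i+1}$ but not in $a_i$, and let $t_i'$ be the signal in $a_{i-1}$ but not in $a_i$. These two signals are distinct and foreign to $z_i$. Put $b_i=a_i+e_{t_i}$, so that $a_i+e_{t_i'}=b_{i-1}$.

*Step 2: Building blocks.* For $s\notin a_i$, $0<\beta<1/r$ and $\chi=\pm1$, define a *parity theory* $\mu(i,s,\beta,\chi)$ as follows. Draw independent uniform signs $\xi_1,\dots,\xi_r$. The state is $\chi\prod_u\xi_u$, and given the signs, the signals are i.i.d. with law

$$(1-r\beta)\delta_s+\beta\sum_u\delta_{(u,z_i(u),\xi_u)}.$$

For a subcube $C$ of $\{0,1\}^r$, define a *neutral theory* $\nu_C$. The state is uniform and independent of the signals, which are i.i.d. Each block has total probability $1/r$. The signal $(u,x,\xi)$ has probability $1/(5r)$ if some vertex of $C$ has $u$th coordinate $x$, and probability zero otherwise. The blanks of each block share its remaining probability equally.

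For small $\beta,\eta>0$, to be chosen in Step 5, let

$$\mu_i=\beta^{-r}\mu\big(i,t_i,\beta,(-1)^i\big)+\beta^{1/2}\sum_{s\notin a_i,\ s\ne t_i'}\mu\Big(i,s,\tfrac1{r+1},-(-1)^i\Big)+\eta^2\sum_{E\ni z_i}\nu_E,\tag{7}$$

where $E$ ranges over the $r$ edges of the cube at $z_i$. Let $H^i$ be the function $H$ associated with $\mu_i$. We need two facts.

(a) *If $n\notin R_i$, the two coordinates of $H^i(n)$ are equal.* If $n$ has two distinct foreign signals, the parity theories in (7) give it probability zero. If it has no native signal from block $u$, reversing $\xi_u$ reverses the state without changing the probability of $n$.

(b) *If $n\in R_i$, then $H^i(n)\ne0$, and $H^l(n)=0$ unless $l\in\{i-1,i,i+1\}$.* For the first assertion, use $\nu_E$ for the edge at $z_i$ along the block of the foreign signal, or for any edge at $z_i$ if there is no foreign signal. For the second, any other $z_l$ differs from $z_i$ in at least two coordinates. So $n$ contains marked signals foreign to $z_l$ from two blocks, and no term of $\mu_l$ can produce these.

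By (b), a sample lies in at most two regions, and if it lies in two, they are consecutive.

*Step 3: The rule.* Define

$$\sigma[n]\ \propto\ \eta H^{i-1}(n)+H^i(n)+\eta^{-1}H^{i+1}(n)\qquad\text{for }n\in R_i,\tag{8}$$

and let $\sigma[n]=(1/2,1/2)$ outside the regions. If $n\in R_i\cap R_{i+1}$, then $H^{i-1}(n)=H^{i+2}(n)=0$ by (b). The two expressions given by (8) are then proportional, so $\sigma$ is well defined.

*Step 4: Small questionnaires are passed.* To obtain plausibility we use the signed measure

$$\omega=\nu_{\{0,1\}^r}-\sum_E\nu_E+(r-1)\sum_{l=1}^M\nu_{\{z_l\}},$$

where $E$ ranges over the edges of the cube that meet the cycle.

We check that $\omega$ gives mass zero to every sequence with sample $n\in R_i$. Only subcubes containing $z_i$ contribute. Let $u$ be the block of the foreign signal in $n$, or any block if there is none. For $C\ni z_i$, the probability of the sequence under $\nu_C$ depends only on whether coordinate $u$ varies in $C$. It varies in the whole cube and in one edge, and these terms cancel. It is fixed in the other $r-1$ edges and in $\{z_i\}$, and these terms cancel too.

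Now take a questionnaire with fewer than $M/3$ questions. Each question belongs to $R_{i-1}\cup R_i$ for at most three values of $i$, so for some $i$ none does. Consider

$$\mu=\sum_{l=i}^{i+M-1}\eta^{-l}\mu_l+\zeta\omega .$$

For small $\zeta>0$, the negative terms of $\zeta\omega$ are absorbed by the last sums in (7). Then $\mu$ is a theory, and it is plausible because it gives positive weight to $\nu_{\{0,1\}^r}$.

On $R_l$ with $i<l<i+M-1$, its function $H$ equals $\eta^{-l}$ times the expression (8) for $R_l$, by (b). Outside all the regions it predicts even odds, by (a). Thus $\mu$ explains every answer, and part 1 holds with $\kappa=\kappa_0/6$.

*Step 5: The rule is far from every plausible theory.* Consider the samples $a_i$ and $a_i+e_s$ with $s\notin\{t_i,t_i'\}$. They all lie in $R_i$. They all contain $t_{i+1}'$, which no parity theory in $\mu_{i+1}$ produces, so $H^{i+1}=O(\eta^2)$ on them. As $\eta\to0$ with $\beta$ fixed, (8) therefore converges to the contribution of the parity theories in $\mu_i$. In those theories, a sample containing $a_i$ can occur only if all the signs are $+1$. The limiting weights are as follows.

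- At $a_i$, state $(-1)^i$ has weight $2^{-r}$, and the other state has weight $O(\beta^{1/2})$.
- At $a_i+e_s$, state $(-1)^i$ has weight at most $2^{-r}\beta$, and the other state has weight at least $2^{-r}(r+1)^{-r-1}\beta^{1/2}$. For the latter bound, use the term indexed by $s$ in the middle sum of (7) if $s\notin a_i$, and any term of that sum if $s\in a_i$.

Choose $\beta$ small and then $\eta$ small. The rule then gives probability above $1-\varepsilon$ to state $(-1)^i$ at $a_i$, and to the opposite state at each of these samples $a_i+e_s$.

Suppose a plausible theory gave probability above $1/2$ to the agent's favored state at all these samples. For that theory, let $\psi(n)=H_{+1}(n)-H_{-1}(n)$. Then $(-1)^i\psi(a_i)>0$, while $(-1)^i\psi(a_i+e_s)<0$ for $s\notin\{t_i,t_i'\}$. By (2), $(-1)^i[\psi(b_i)+\psi(b_{i-1})]>0$. That is,

$$(-1)^i\psi(b_i)>(-1)^{i-1}\psi(b_{i-1})\qquad\text{for every }i.$$

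This is impossible around a cycle of even length. The samples involved have size at most $r+1$, which proves part 2. ∎

**Proof of Lemma 4.**

1. Let $\pi_j$ be a unit atom at $e_1\in\Delta(S)$, plus the image of $\nu$ under the map $x\mapsto(q_s(x)v_s(j))_{s\in S}\in\Delta(S)$. Then $H(n)=v^n\int q(x)^nd\nu$ when $n$ contains a signal other than 1, and

$$H(te_1)=\mathbf 1+v_1^t\int x^td\nu\qquad(t\ge0).$$

All these vectors are positive, and comparison with (5) proves the claim.

2. Let $\tilde\pi_j$ be the image of $\pi_j$ under $p\mapsto q=(p_s/v_s(j))_{s\in S}$. Its moments are $H_j(n)/v^n(j)$. By (5), they are independent of $j$ when $n=0$ and when $n$ contains a signal other than 1.

For each $s\ge2$, the compactly supported measures $q_s\,d\tilde\pi_j$ thus have the same moments for all $j$, and so coincide. Hence the measures $\tilde\pi_j$ have a common restriction $\rho$ to the complement of the first coordinate axis. On that axis, $\tilde\pi_j$ can charge only the point $e_1/v_1(j)$. The total masses agree, so the mass $A$ of this atom is independent of $j$. Therefore

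$$H(te_1)=A\mathbf 1+v_1^t\int q_1^t\,d\rho .$$

The vector $v_1$ is not constant, so $\mathbf 1$ and $v_1^t$ are linearly independent for $t\ge1$. Comparison with (5) gives $\int q_1^td\rho=Ac_t$. If $A=0$, then $h(e_1)=0$, contrary to assumption. So we may take $\nu$ to be the first marginal of $\rho/A$.

3. After a sample $n$ containing a signal other than 1, the next predictions are proportional to the vectors $v^nv_s$, any $k$ of which are independent. After $te_1$, with $t\ge0$, they are proportional to $\mathbf 1+\gamma c_{t+1}v_1^{t+1}$ and to $v_1^tv_s$ for $s\ge2$. A $k\times k$ determinant that omits the first of these vectors is nonzero. One that includes it is affine in $\gamma$ with nonzero slope. Each of countably many determinants thus excludes at most one value of $\gamma$. ∎

**Proof of Theorem 3.**

1. The rule passes all questionnaires with two questions, so it is order-invariant. It passes $\{n\}\cup\{n+e_s:s\in S\}$, so by (2) there are positive numbers $\lambda_s(n)$ with

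$$\sigma[n]=\sum_s\lambda_s(n)\sigma[n+e_s].$$

By regularity these numbers are unique. Hence $h(n+e_s)/h(n)=\lambda_s(n)$ for every plausible theory that explains these answers.

For $s\ne t$, the questionnaire

$$\{n\}\cup\{n+e_u,\ n+e_s+e_u,\ n+e_t+e_u:u\in S\}$$

has $3m$ questions. Computing $h(n+e_s+e_t)/h(n)$ in two ways, for a plausible theory that explains it, gives

$$\lambda_s(n)\lambda_t(n+e_s)=\lambda_t(n)\lambda_s(n+e_t).$$

So the product of the numbers $\lambda$ along a sequence depends only on its sample. Call this product $h(n)$. The vectors $H(n)=h(n)\sigma[n]$ satisfy (2), and Kolmogorov's extension theorem gives a plausible theory that explains $\sigma$.

2. Take $\theta=2^m$. Choose $x_0\in J$ and $\delta>0$ such that $x_0e^y\in J$ whenever $|y|\le\delta$. Let

$$c_t=\gamma x_0^t\left(\int_{-\delta}^{\delta}e^{ty}dy-\frac{\delta}{N}\right).$$

These numbers are positive, because the integral is at least $2\delta$. Choose $\gamma>0$ so that $\sigma_c$ is regular.

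*No theory explains $\sigma_c$.* Suppose one does. If $h(e_1)=0$, then (2) at $n=0$ makes $\mathbf 1$ a nonnegative combination of $v_2,\dots,v_m$. Thus $Z_j=\sum_{s\ge2}\lambda_sj^s$ for all $j$, with $\lambda_s\ge0$, and so $Z_2\ge4Z_1$. But $Z_2=4\theta-4<4Z_1$.

Hence $h(e_1)>0$, and Lemma 4 gives a compactly supported positive measure $\nu$ with moments $c_t$ for $t\ge1$. By construction, these are also the moments of a compactly supported signed measure $\nu^*$ with a negative atom at $x_0>0$. The Weierstrass theorem gives $x\,d\nu=x\,d\nu^*$, a contradiction.

*The rule passes every questionnaire with at most $N$ questions.* Let $U$ be a nonempty set of at most $N$ positive integers. By Lemma 4, it is enough to find a nonzero finite measure on $J$ with moments $c_t$ for $t\in U$.

Let $\mathcal E$ be the span of the functions $y\mapsto e^{ty}$, $t\in U$, with the norm $\|f\|=\int_0^\delta|f|$. Choose a basis $(f_i)$ of unit vectors that maximizes the absolute determinant relative to some fixed basis. By Cramer's rule, every coefficient of $f$ in this basis is at most $\|f\|$ in absolute value.

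Since $\int_0^\delta\sum_i|f_i|\le N$, some $y_0\in[0,\delta]$ satisfies $\sum_i|f_i(y_0)|\le N/\delta$. Hence $|f(y_0)|\le(N/\delta)\|f\|$ for all $f\in\mathcal E$. The space $\mathcal E$ is invariant under translation, and applying this bound to $f(\cdot-y_0)$ gives

$$\frac\delta N|f(0)|\le\int_{-\delta}^{\delta}|f(y)|\,dy.\tag{9}$$

Consider the convex cone generated by the vectors $(e^{ty})_{t\in U}$, $|y|\le\delta$. It is closed, since its generators form a compact set of positive vectors. By (9), every linear functional that is nonnegative on this cone is also nonnegative at the vector

$$\left(\int_{-\delta}^\delta e^{ty}dy-\frac{\delta}{N}\right)_{t\in U}.$$

By the separation theorem, this vector belongs to the cone. Its coordinates are therefore the integrals of $e^{ty}$ against a nonzero finite measure on $[-\delta,\delta]$. The image of that measure under $y\mapsto x_0e^y$, multiplied by $\gamma$, has the required moments. ∎
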